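\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
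\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{\bf A Numerical Tolerance for All Subsequent Inference:\\ Computed Spectral Embeddings That Are Exact in Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An eigensolver that is stopped early returns an inexact spectral embedding of the observed graph. We show that it can nevertheless deliver, to overwhelming accuracy, the exact embedding of another graph drawn from the same model. Take a dense random dot product graph on $n$ vertices with fixed, non-lattice latent positions. Stop any solver at relative residual $o(n^{-3/4})$, form the Nystr\"om embedding, and fill the uncertified digits with Gaussian noise. With probability tending to one, the result agrees, up to rotation and an error $\exp(-n^{1/10})$, with the exact embedding of a graph having the same distribution. Every statistical procedure applied to the stored embedding therefore has asymptotically the same law as it would with exact eigenvectors. Four block matrix--vector products suffice, and the exponent $3/4$ cannot be improved for this scheme. The main tool is a local limit theorem for all coordinates of the embedding jointly, at stretched-exponential resolution. A non-lattice assumption is needed: the conclusion fails for an Erd\H{o}s--R\'enyi graph.
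\end{abstract}

\section{Introduction}

A spectral embedding is usually the first step of an analysis. It is passed on to a clustering algorithm, a hypothesis test, a classifier or a human reader, and the person who runs the eigensolver seldom knows which. Athreya et al.\ \cite{source} asked how accurately it should be computed when the matrix is random. They showed that, for a dense random matrix of order $n$ with low-rank mean, the statistical error in the leading eigenvectors dominates the numerical error once the relative residual is $o(n^{-1/2})$. They also gave experimental evidence that stopping there does not harm subsequent inference.

A comparison of two norms cannot establish this last claim. Subsequent inference depends on the joint distribution of all $n$ rows of the embedding, and a perturbation much smaller than the statistical error can change that distribution completely. For example, consider the squared distance between an embedding and the latent positions, a quantity of the kind used for testing in \cite{semipar}. It has order one but fluctuates only at order $n^{-1/2}$, so independent numerical errors are visible once they exceed $n^{-1/4}$ times the statistical error.

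Later work has treated particular algorithms and particular tasks. The closest to ours is that of Zhang and Tang \cite{zhangtang}. They find the number of power iterations after which the randomized singular value decomposition attains the exact rates in the spectral and two-to-infinity norms, and they obtain row-wise normal approximations of the kind proved for the exact embedding in \cite{clt}. Convergence of Krylov and polynomial methods is studied further in \cite{mmm,yzhang}. These results control norms or a bounded number of rows. We know of no earlier guarantee that covers every use of the output.

Backward error analysis suggests what such a guarantee should say. An approximate eigenspace is an exact eigenspace of a nearby matrix \cite{wilkinson,kpj}, and one traditionally argues that a perturbation below the uncertainty in the data is harmless. For a graph, however, the nearby matrix is not even an adjacency matrix. What is needed is a backward error statement \emph{inside the statistical model}: the output should be the exact answer for a graph with the same distribution as the observed one.

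Our main result, Theorem~\ref{thm:main}, is such a statement. Let $A$ be the adjacency matrix of a dense random dot product graph whose fixed latent positions satisfy a Cram\'er-type condition. Let $\hU$ be the output of any eigensolver with relative residual at most $\epsilon$, and put
\begin{equation}\label{eq:output}
X^{\rm out}=A\hU(\hU^\top A\hU)^{-1/2}+s\,\Xi ,\qquad \epsilon\ll s\ll n^{-3/4},
\end{equation}
where $\Xi$ has independent standard normal entries. Then there is a random graph $A'$ with the same law as $A$ whose exact embedding is, with probability tending to one, within $\exp(-n^{1/10})$ of a rotation of $X^{\rm out}$. The solver certifies only about $\frac34\log_2n$ binary digits. The theorem says that the next $n^{1/10}$ digits can be invented without any statistical consequence. We also show that $n^{-3/4}$ is the exact threshold for \eqref{eq:output}.

The difficulty is that the exact embedding is a nonlinear function of finitely many coin flips, so its law is discrete. We must show that this law looks smooth in $nd$ dimensions at once, far below the effect of a single edge. We combine several known ideas.
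\begin{itemize}
\item We extract a Bernoulli part from the noise, as in \cite{mcdonald}.
\item We remove the nonlinearity by a formula of Kac--Rice type \cite{azais}.
\item We estimate the resulting Fourier integral in the manner used to count graphs with given degrees \cite{mckay,barvinok}.
\item We rule out large frequencies using the lack of arithmetic structure in the embedding, an idea from Littlewood--Offord theory \cite{rv,ntv}.
\end{itemize}
The last step requires an inverse theorem for a bilinear system of congruences, Lemma~\ref{lem:inverse}.

Section~\ref{S:setting} gives the model and definitions. Section~\ref{S:stat} states our result on the statistical error, and Section~\ref{S:num} our results on the numerical error. Section~\ref{S:opt} identifies the optimal tolerance, and Section~\ref{S:ex} gives examples. The proofs are in Appendix~\ref{A:proofs}.

\section{Setting and notation}\label{S:setting}

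We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $i$th row of $Z\in\RR^{n\times d}$, viewed as a vector, is $Z_i$. The space $\RR^{n\times d}$ carries the Frobenius inner product, and $\|\cdot\|_2$ also denotes the norm of a linear operator on it. The Procrustes distance is $\dist(Z,Z')=\min_W\|Z-Z'W\|_F$, the minimum being over $d\times d$ orthogonal matrices. The letters $\Xi,\Xi'$ always denote $n\times d$ matrices with independent $N(0,1)$ entries. Total variation distance between laws is $\TV$. All limits are as $n\to\infty$, and ``with high probability'' means with probability tending to one.

\begin{model}[Dense random dot product graph]\label{mod}
Fix $d\ge1$, $p_0\in(0,1/2)$ and $c_0>0$. For each $n$, let $X\in\RR^{n\times d}$ be a deterministic matrix such that $X^\top X\succeq c_0nI$ and all entries of $P=XX^\top$ lie in $[p_0,1-p_0]$. The matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent.
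\end{model}

Let $S_A$ and $U_A$ hold the $d$ largest eigenvalues of $A$ and their eigenvectors. The exact embedding is $\hX=\hX(A)=U_AS_A^{1/2}$. With high probability $\|A-P\|_2=O(\sqrt n)$, so that $S_A$ is positive and of order $n$. Off this event $\hX$ may be defined arbitrarily. Any rotation of $\hX$ determines the rank-$d$ eigendecomposition of $A$.

\begin{assumption}[Non-lattice latent positions]\label{ass}
For all $v\in\RR^d$ with $|v|\le\sqrt n$,
\[
\sum_{j=1}^n\sin^2(v\cdot X_j)\ge c_0\,n\min(1,|v|^2).
\]
\end{assumption}

\begin{remark}\label{rem:cramer}
Suppose the rows of $X$ are sampled independently from a compactly supported law whose characteristic function $\phi$ satisfies $\limsup_{|v|\to\infty}\operatorname{Re}\phi(v)<1$. Then $\EE\sin^2(v\cdot X_1)\ge c\min(1,|v|^2)$ for all $v$. By Hoeffding's inequality and a net, Assumption~\ref{ass} holds with high probability for some $c_0$. Our results are conditional on $X$. They use no randomness in the latent positions, and so they apply to inference about individual vertices.
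\end{remark}

Throughout, we put
\[
h=h_n=\exp(-n^{1/10}).
\]

\begin{definition}
A sequence of random $n\times d$ matrices $Y$ is \emph{exact in law} if $Y$ can be coupled with a matrix $A'$ having the same distribution as $A$ in such a way that
\[
\PP\big[\dist(Y,\hX(A'))\le h\big]\to1 .
\]
It is \emph{detectable} if there are rotation-invariant Borel sets $\mathcal E_n$ with $\PP[Y\in\mathcal E_n]\to1$ and $\PP[\dist(\hX,\mathcal E_n)\le h]\to0$.
\end{definition}

A detectable sequence is not exact in law, even along a subsequence.

\section{Statistical error: a Gaussian component in the exact embedding}\label{S:stat}

Each entry of $\hX$ fluctuates at order $n^{-1/2}$. Our first theorem says that any vanishing fraction of this fluctuation may be regarded as independent Gaussian noise. The statement holds in total variation, jointly over all $nd$ entries, at resolution $h$.

\begin{theorem}\label{thm:llt}
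Under Model~\ref{mod} and Assumption~\ref{ass} there is a constant $c_1>0$ with the following property. For every positive sequence $\sigma_n\to0$ there are a random matrix $Z$, defined jointly with $A$, and a random matrix $Y$ independent of $\Xi'$, such that
\[
\PP\big[\dist(Z,\hX)\le h\big]\to1
\qquad\text{and}\qquad
\TV\big(Z,\;Y+c_1\sigma_nn^{-1/2}\,\Xi'\big)\to0 .
\]
\end{theorem}

Some lower limit on the resolution is unavoidable, because $\hX$ takes at most $2^{n^2/2}$ values up to rotation. A volume count shows that $h$ cannot be replaced by $e^{-Cn}$ for large $C$, unless $\sigma_n$ is itself exponentially small. We have not optimized the exponent $1/10$.

\section{Numerical error: backward stability within the model}\label{S:num}

The next theorem applies to any numerical method, deterministic or randomized. The numerical error may depend on $A$ in an arbitrary way.

\begin{theorem}\label{thm:back}
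Under Model~\ref{mod} and Assumption~\ref{ass}, let $n^{-2}\le s=o(n^{-3/4})$. Let $\tX$ be any random matrix with $\dist(\tX,\hX)=o_\PP(s)$, and let $\Xi$ be independent of $(A,\tX)$. Then $\tX+s\Xi$ is exact in law.
\end{theorem}

It remains to express the hypothesis through a quantity that a solver can check.

\begin{definition}
An \emph{$\epsilon$-solver} is any procedure returning $\hU\in\RR^{n\times d}$ with orthonormal columns such that, with high probability, $\hS=\hU^\top A\hU$ satisfies
\begin{equation}\label{eq:stop}
\|A\hU-\hU\hS\|_2\le\epsilon\|A\|_2\qquad\text{and}\qquad \hS\succeq n^{3/4}I .
\end{equation}
Its embedding is $\tX=A\hU\hS^{-1/2}$.
\end{definition}

The second condition in \eqref{eq:stop} excludes convergence to the wrong eigenspace, as does the term $\|\hS^{-1}\|_2$ in the stopping rule of \cite{source}. The matrix $\tX$ is the standard Nystr\"om factor \cite{hmt}. Forming it takes no new product with $A$, since $A\hU$ is already needed for the residual.

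\begin{proposition}\label{prop:nys}
Under Model~\ref{mod} there is a constant $C$ such that every $\epsilon$-solver with $\epsilon\le n^{-1/2}$ satisfies $\dist(\tX,\hX)\le C\epsilon$ with high probability.
\end{proposition}

\section{Optimal numerical tolerance}\label{S:opt}

\begin{theorem}\label{thm:main}
Suppose that Model~\ref{mod} and Assumption~\ref{ass} hold, and put $X^{\rm out}=\tX+s\Xi$ with $\Xi$ independent of everything else.
\begin{enumerate}
\item[(a)] Let $\epsilon=o(n^{-3/4})$, and choose $s\ge n^{-2}$ with $\epsilon=o(s)$ and $s=o(n^{-3/4})$. Then $X^{\rm out}$ is exact in law for every $\epsilon$-solver.
\item[(b)] Let $\epsilon\,n^{3/4}\to\infty$. Then for every sequence $s\ge0$ there is an $\epsilon$-solver for which $X^{\rm out}$ is detectable.
\end{enumerate}
\end{theorem}

For stored numbers, part (a) becomes a statement in total variation. Let $[\,\cdot\,]_b$ round each entry to $b$ binary places. Let $O$ be an independent uniformly distributed $d\times d$ orthogonal matrix, which removes the arbitrary orientation of the embedding.

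\begin{corollary}\label{cor:tv}
In the setting of Theorem~\ref{thm:main}(a), for any $b\le n^{1/11}$,
\[
\TV\big([X^{\rm out}O]_b,\;[\hX O]_b\big)\to0 .
\]
\end{corollary}

Consequently, replacing the exact embedding by the computed one changes the size and power of every test, the coverage of every confidence set, and the risk of every estimator under every loss bounded by one, by $o(1)$. This holds uniformly over all procedures based on the stored embedding, with no assumption of continuity or computability.

\begin{remark}
The tolerance $o(n^{-1/2})$ of \cite{source} preserves the size of the error, and $o(n^{-3/4})$ preserves its distribution. If one prefers the usual factor $\hU\hS^{1/2}$, note that it differs from $\tX$ by $O(\epsilon\sqrt n)$. Theorem~\ref{thm:back} then applies to it when $\epsilon=o(n^{-5/4})$.
\end{remark}

\begin{remark}
Three limits of scope should be kept in mind. The guarantee concerns procedures that see $A$ only through its embedding, since $A'$ is in general a different graph. Part (b) is a lower bound for the scheme \eqref{eq:output}, and not for every conceivable post-processing. Finally, like \cite{source}, our theory treats the dense regime.
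\end{remark}

\section{Examples}\label{S:ex}

By Remark~\ref{rem:cramer}, Assumption~\ref{ass} holds for typical samples from any latent position distribution with a density. It also holds for degree-corrected block models $X_i=\vartheta_i\nu_{k(i)}$ in which the vectors $\nu_k$ span $\RR^d$ and the degree parameters $\vartheta_i$ have a density within each block. In all such models, four passes over the graph are enough.

\begin{corollary}\label{cor:four}
Under Model~\ref{mod} and Assumption~\ref{ass}, let $\hU$ be an orthonormal basis for the range of $A^3\Xi'$, with $\Xi'$ independent of $A$. Then $A\hU\hS^{-1/2}+n^{-7/8}\Xi$ is exact in law.
\end{corollary}

Ordinary block models have finitely many latent positions, and they can violate Assumption~\ref{ass}. This is a real obstruction, because the exact embedding can then reveal that degrees are integers.

\begin{proposition}\label{prop:er}
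Let $d=1$ and $X_i=\sqrt{0.9}$ for all $i$, so that $A$ is an Erd\H{o}s--R\'enyi graph. If $ns\to\infty$ and $s=o(n^{-3/4})$, then $\hX+s\Xi$ is detectable.
\end{proposition}

We leave open the optimal tolerance for lattice models.

\appendix
\section{Proofs of Results}\label{A:proofs}

Constants $c,C>0$ depend only on $d,p_0,c_0$ and may change from line to line, and $n$ is large. Note that $|X_i|\le1$. We use the standard bound
\[
\PP[\|M\|_2>u]\le e^{-cu^2}\qquad(u\ge C\sqrt n)
\]
for a symmetric matrix $M$ whose entries on and above the diagonal are independent, centered and uniformly subgaussian. Put
\[
R=n/h,\qquad \cD=\{Z\in\RR^{n\times d}:\|Z-X\|_F\le n^{0.2}\}.
\]

Sections~\ref{A:eq}--\ref{A:llt} prove Theorem~\ref{thm:llt}. We write the embedding as the solution of an equation, and we isolate fair coins in the noise. If these coins are replaced by Gaussians, the theorem follows from a change of variables. The main work is to show that this replacement costs $o(1)$ in total variation.

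\subsection{An equation for the embedding}\label{A:eq}

For a symmetric matrix $A=P+E$ and an antisymmetric $d\times d$ matrix $K$, define
\[
G(Z)=(ZZ^\top-A)Z+X(X^\top Z-Z^\top X-K).
\]
The second term serves to select a rotation. The derivative of $G$ at $Z$ is
\begin{equation}\label{eq:L}
\cL\delta=\delta Z^\top Z-E\delta+\cN_Z\delta,\qquad
\cN_Z\delta=(ZZ^\top-XX^\top)\delta+Z\delta^\top Z+X(X^\top\delta-\delta^\top X).
\end{equation}
The operator $\cN_Z$ has rank at most $C$, and $\cN_X\delta=XX^\top\delta$.

\begin{lemma}\label{lem:eq}
Suppose $\|E\|_2,\|K\|_F\le2n^{0.6}$. On $\cD$ we have $\|\cL\|_2\le Cn$, $\|\cL^{-1}\|_2\le C/n$ and $\|G(Z)-G(Z')\|_F\ge cn\|Z-Z'\|_F$. If $\|H\|_F\le1$, the equation $G(Z)=H$ has a unique solution in $\cD$, and
\[
\|Z-X\|_F\le Cn^{-1/2}(\|E\|_2+\|K\|_F+1).
\]
If $H=0$, this solution is a rotation of $\hX(A)$.
\end{lemma}

\begin{proof}
Let $\cL_*\delta=\delta X^\top X+XX^\top\delta$. This operator is symmetric, and $\cL_*\succeq c_0n$. On $\cD$ we have $\|\cL-\cL_*\|_2\le Cn^{0.7}$, which gives the first three bounds. Since $G(X)=-EX-XK$, the map $Z\mapsto Z-\cL_*^{-1}(G(Z)-H)$ is a contraction of $\cD$. Its fixed point obeys the stated estimate.

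Let $H=0$ and $M=X^\top Z-Z^\top X-K$. The matrix $M$ is antisymmetric, while $Z^\top(ZZ^\top-A)Z$ is symmetric. Hence
\[
0=\langle M,Z^\top G(Z)\rangle=\langle M,Z^\top XM\rangle\ge cn\|M\|_F^2 .
\]
So $M=0$ and $AZ=Z(Z^\top Z)$, with $Z^\top Z\succeq cnI$. By Weyl's inequality $A$ has only $d$ eigenvalues above $2n^{0.6}$. Therefore $Z=U_AV$ for an invertible matrix $V$, and the equation gives $VV^\top=S_A$.
\end{proof}

\subsection{The coin model and the Gaussian model}\label{A:models}

Let $\tau=2p_0$. For $i<j$, take independent variables $m_{ij}\sim\mathrm{Bernoulli}(\tau)$ and uniform signs $b_{ij}$. Put $A^0_{ij}=1/2$ if $m_{ij}=1$. Otherwise draw $A^0_{ij}$ independently from $\mathrm{Bernoulli}\big((P_{ij}-p_0)/(1-\tau)\big)$. Put $B_{ij}=m_{ij}b_{ij}/2$. Extend $m$, $A^0$ and $B$ symmetrically with zero diagonal. Then $A=A^0+B$ has the law in Model~\ref{mod}.

Let $\alpha$ range over the pairs $i<j$ with $m_{ij}=1$. For $Z,t\in\RR^{n\times d}$ and any $i,j$, define
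\[
w_{ij}(Z)=\tfrac12(e_iZ_j^\top+e_jZ_i^\top),\qquad x_{ij}=\langle t,w_{ij}(Z)\rangle=\tfrac12(t_i\cdot Z_j+t_j\cdot Z_i).
\]
Thus $BZ=\sum_\alpha b_\alpha w_\alpha(Z)$.

\begin{lemma}\label{lem:mask}
With high probability the following statements hold.
\begin{enumerate}
\item[(i)] $\|A^0-P\|_2+\|m-\tau\mathbf 1\mathbf 1^\top\|_2\le C\sqrt n$.
\item[(ii)] For all $i$ and all $|v|\le\sqrt n$, $\ \sum_jm_{ij}\sin^2(v\cdot X_j)\ge cn\min(1,|v|^2)$.
\item[(iii)] For all $Z\in\cD$ and $\|t\|_F\le R$, $\ \sum_{i<j}\sin^2x_{ij}\le C\big(n^{1.2}+\sum_\alpha\sin^2x_\alpha\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the norm bound above.

For (ii) with $1\le|v|\le\sqrt n$, Assumption~\ref{ass} and Chernoff's bound give failure probability $e^{-cn}$ for fixed $i$ and $v$. A net of polynomial size completes this case. For $|v|\le1$, the term $\sin^2(v\cdot X_j)$ is comparable to $(v\cdot X_j)^2$, and we use a net of the unit sphere.

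For (iii), take a net of the pairs $(Z,t)$ with mesh $1/(n^3R)$. It has at most $\exp(Cn^{1.1})$ points. At a point where the full sum exceeds $n^{1.2}$, the sum over $\alpha$ is at least $\tau/2$ times the full sum, except with probability $\exp(-cn^{1.2})$. Moving to the nearest net point changes each sum by at most $C$.
\end{proof}

Until the end of Section~\ref{A:llt} we condition on a pair $(m,A^0)$ satisfying Lemma~\ref{lem:mask}. All estimates are uniform over such pairs.

Let $K$ have independent $N(0,1)$ entries above the diagonal, and let $\Xi$ be independent of $(B,K)$. In the \emph{coin model} the $b_\alpha$ are signs. In the \emph{Gaussian model} they are independent $N(0,1)$ variables. In both models, $E=A^0+B-P$. Let $\cG$ be the event that
\[
\|B\|_2\le n^{0.6},\qquad \|K\|_F\le n^{0.6},\qquad \big|\|E\|_F^2-\EE\|E\|_F^2\big|\le n^{1.7}.
\]
The mean $\EE\|E\|_F^2=O(n^2)$ is the same in the two models. The norm bound, together with the Hoeffding and Bernstein inequalities, gives
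\begin{equation}\label{eq:good}
\PP[\cG^c]\le\exp(-cn^{1.2}).
\end{equation}
On $\cG$, let $Z\in\cD$ be the solution of $G(Z)=h\Xi$, if there is one. In all other cases put $Z=0$. The equation can be written as
\begin{equation}\label{eq:y}
y(Z)=BZ+XK+h\Xi,\qquad y(Z):=(ZZ^\top-A^0)Z+X(X^\top Z-Z^\top X).
\end{equation}
By Lemma~\ref{lem:eq}, with high probability the solution exists and $\|Z-X\|_F\le C$.

For a fixed matrix $Z$, let $\cW_Z$ be the linear map that sends the independent coordinates of $(B,K)$ to $BZ+XK$. The covariance of the right side of \eqref{eq:y}, with $Z$ held fixed, is $\Sigma_Z=\cW_Z\cW_Z^\top+h^2I$ in both models.

\begin{lemma}\label{lem:cov}
We have $\|\cW_Z-\cW_{Z'}\|_2\le C\|Z-Z'\|_F$. If $\|Z-X\|_F\le C$, then $cn\preceq\cW_Z\cW_Z^\top\preceq Cn$ and $\|\Sigma_Z-\Sigma_X\|_2\le C\sqrt n$.
\end{lemma}

\begin{proof}
The first bound, and the bound $\|\cW_X\|_2\le C\sqrt n$, are immediate. It suffices to prove the lower bound at $Z=X$. With $M=X^\top t$,
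\[
\langle t,\cW_X\cW_X^\top t\rangle=\tfrac14\sum_{i,j}m_{ij}(t_i\cdot X_j)^2+\tfrac14\sum_{i,j}m_{ij}(t_i\cdot X_j)(t_j\cdot X_i)+\tfrac12\|M-M^\top\|_F^2 .
\]
The first sum is at least $cn\|t\|_F^2$, by Lemma~\ref{lem:mask}(ii). By Lemma~\ref{lem:mask}(i), the second sum equals $\tau\tr(M^2)+O(\sqrt n\|t\|_F^2)$. Finally, $\tr(M^2)\ge-\frac14\|M-M^\top\|_F^2$.
\end{proof}

\subsection{Analysis of the Gaussian model}

We use a finite-dimensional form of Ramer's change of variables \cite{ramer}.

\begin{lemma}\label{lem:ramer}
Let $g$ be a standard Gaussian vector in $\RR^N$, and let $\delta\le1/2$. Suppose that $r:\RR^N\to\RR^N$ is bounded in norm by $\delta$ and is $\delta N^{-1/2}$-Lipschitz. Then $\TV(g+r(g),g)\le\delta$.
\end{lemma}

\begin{proof}
The map $x\mapsto x+r(x)$ is a bi-Lipschitz bijection. By a change of variables and Gaussian integration by parts, the relative entropy of $g+r(g)$ with respect to $g$ is
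\[
\EE\big[g\cdot r+\tfrac12|r|^2-\log\det(I+Dr)\big]=\EE\big[\tfrac12|r|^2+\tr Dr-\log\det(I+Dr)\big].
\]
Since $\|Dr\|_2\le1/2$, this is at most $\EE[\frac12|r|^2+\|Dr\|_F^2]\le\frac32\delta^2$. Now apply Pinsker's inequality.
\end{proof}

\begin{proposition}\label{prop:gauss}
Let $\sigma=\sigma_n\to0$. In the Gaussian model there is a random matrix $Y$, independent of $\Xi'$, such that $\TV(Z,Y+c_1\sigma n^{-1/2}\Xi')\to0$.
\end{proposition}

\begin{proof}
Write $(B,K)=\sqrt{1-\sigma^2}\,(B',K')+\sigma(B'',K'')$ with independent copies. Condition on $(B',K',\Xi)$. We may assume that $\|B'\|_2\le C\sqrt n$, $\|K'\|_F\le\sqrt n$ and $h\|\Xi\|_F\le1$.

Let $\omega$ be the standard Gaussian vector of coordinates of $(B'',K'')$. The set
\[
\mathcal C=\{\omega:\|B''\|_2\le C\sqrt n,\ \|K''\|_F\le\sqrt n\}
\]
is closed and convex, contains $0$, and has probability $1-o(1)$. On $\mathcal C$, Lemma~\ref{lem:eq} shows that the solution $Z(\omega)$ satisfies $\|Z(\omega)-X\|_F\le C$ and $\|Z(\omega)-Z(0)\|_F\le C\sigma$. Its derivative is
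\[
DZ(\omega)=\sigma\cL_\omega^{-1}\cW_{Z(\omega)},
\]
where $\cL_\omega$ is the operator \eqref{eq:L} at the solution. We have $\|\cL_\omega-\cL_0\|_2\le C\sigma\sqrt n$, so $\|\cL_\omega^{-1}-\cL_0^{-1}\|_2\le C\sigma n^{-3/2}$. Lemma~\ref{lem:cov} now gives
\[
\|DZ(\omega)-DZ(0)\|_2\le C\sigma^2/n .
\]
For $\kappa\in[0,1]$ we also have $\|\cW_{Z(\kappa\omega)}\omega\|_F\le Cn$ and $\|B''(Z(\kappa\omega)-Z(0))\|_F\le C\sigma\sqrt n$. Hence
\[
\|(DZ(\kappa\omega)-DZ(0))\omega\|_F\le C\sigma^2n^{-1/2}.
\]

By Lemmas~\ref{lem:eq} and~\ref{lem:cov}, $\Lambda:=DZ(0)DZ(0)^\top\succeq c_1^2\sigma^2/n$ for a constant $c_1>0$. On $\mathcal C$, the remainder
\[
r(\omega)=\Lambda^{-1/2}\big(Z(\omega)-Z(0)-DZ(0)\omega\big)
\]
is therefore bounded by $C\sigma$ and is $C\sigma n^{-1/2}$-Lipschitz. Extend $r$ to all $\omega$ by composing with the nearest-point projection onto $\mathcal C$. Both bounds persist.

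The vector $g=\Lambda^{-1/2}DZ(0)\omega$ is standard Gaussian, and it is independent of the component of $\omega$ in the kernel of $DZ(0)$. Condition on that component and apply Lemma~\ref{lem:ramer} with $N=nd$. It follows that $Z$ is within $C\sigma+o(1)$ in total variation of $N(Z(0),\Lambda)$. This Gaussian is the sum of $c_1\sigma n^{-1/2}\Xi'$ and an independent term. Averaging over $(B',K',\Xi)$ completes the proof.
\end{proof}

Call $Z$ \emph{regular} if $\|Z-X\|_F\le C$ and
\begin{equation}\label{eq:dioph}
\sum_jm_{ij}\sin^2(v\cdot Z_j)\ge n^{0.99}\min(1,|v|^2)\qquad\text{for all }i\text{ and all }|v|\le R^2 .
\end{equation}
The rows of a regular matrix are bounded by $C$.

\begin{lemma}\label{lem:reg}
In the Gaussian model, $Z$ is regular with high probability.
\end{lemma}

\begin{proof}
For $|v|\le\sqrt n/\log n$, use Lemma~\ref{lem:mask}(ii), the inequality
\begin{equation}\label{eq:sin}
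\sin^2(a+b)\ge\tfrac12\sin^2a-b^2,
\end{equation}
and the bound $\sum_j|v\cdot(Z_j-X_j)|^2\le C|v|^2$.

For larger $v$, apply Proposition~\ref{prop:gauss} with $\sigma=1/\log n$, and replace $Z$ by $Y+c_1\sigma n^{-1/2}\Xi'$. Given $Y$, the variables $v\cdot Z_j$ are independent Gaussians with standard deviation at least $c/\log^2n$. Each $\sin^2(v\cdot Z_j)$ therefore has mean at least $c/\log^4n$. Each row of $m$ has at least $cn$ ones. By Chernoff's bound, the sum in \eqref{eq:dioph} is at least $cn/\log^4n$, except with probability $\exp(-cn/\log^4n)$. Take a union bound over $i$ and over a $1/n$-net of $\{\sqrt n/\log n\le|v|\le R^2\}$, which has at most $\exp(Cn^{0.1})$ points. On the event $\|Z-X\|_F\le C$ the sum is $Cn$-Lipschitz in $v$, so the bound extends from the net.
\end{proof}

\subsection{The density of the solution}

For a fixed $Z$, let $p_Z$ and $\gamma_Z$ be the densities of $BZ+XK+h\Xi$ in the coin and Gaussian models, respectively. Thus $\gamma_Z$ is the $N(0,\Sigma_Z)$ density. Let $q$ and $q^G$ be the densities on $\cD$ of the solution in the two models. Each has mass $1-o(1)$.

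\begin{lemma}\label{lem:kr}
There is a function $D>0$ on $\cD$ such that
\[
\int_\cD\big|q(Z)-D(Z)\,p_Z(y(Z))\big|\,dZ\to0,\qquad
\int_\cD\big|q^G(Z)-D(Z)\,\gamma_Z(y(Z))\big|\,dZ\to0 .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $h\Xi$. On $\cG$ the map $G$ is injective on $\cD$. So in either model the density of the solution at $Z$ is
\begin{equation}\label{eq:kr}
\EE\big[\mathbf 1_\cG\,\varphi(y(Z)-BZ-XK)\,|\det\cL|\big].
\end{equation}
We claim that $\det\cL=(1+o(1))D(Z)$ uniformly on $\cG$ and $\cD$, for a function $D$ that is the same in both models and satisfies $D\le e^{Cn\log n}$.

Let $\mathcal S\delta=\delta Z^\top Z$, and let $\lambda_1,\dots,\lambda_d\asymp n$ be the eigenvalues of $Z^\top Z$. By \eqref{eq:L},
\[
\det\cL=\prod_{a=1}^d\lambda_a^n\cdot\prod_{a=1}^d\det(I-E/\lambda_a)\cdot\det\big(I+(\mathcal S-E)^{-1}\cN_Z\big).
\]
The operator $(\mathcal S-E)^{-1}\cN_Z$ has bounded rank. It is within $o(1)$ in norm of $\delta\mapsto XX^\top\delta(X^\top X)^{-1}$, which is positive semidefinite with bounded rank and norm. The last factor is thus a deterministic number in $[1,C]$, plus $o(1)$. Next,
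\[
\log\det(I-E/\lambda_a)=-\frac{\tr E}{\lambda_a}-\frac{\|E\|_F^2}{2\lambda_a^2}+O\Big(\frac{\|E\|_2\|E\|_F^2}{n^3}\Big).
\]
Here $\tr E=-\tr P$ is deterministic. On $\cG$ we may replace $\|E\|_F^2$ by its mean at a cost $O(n^{-0.3})$, and the remainder is $O(n^{-0.4})$. This proves the claim.

It remains to remove the indicator in \eqref{eq:kr}. By \eqref{eq:good}, this changes the integral over $\cD$ by at most
\[
\mathrm{vol}(\cD)\,\sup D\,\sup\varphi\;\PP[\cG^c]\le\exp(Cn^{1.1}-cn^{1.2})\to0 .\qedhere
\]
\end{proof}

\subsection{The local limit theorem}\label{A:llt}

If $t=ZT$ with $T$ antisymmetric, then every $x_{ij}$ vanishes. The next lemma says that, for regular $Z$, these are essentially the only frequencies at which most $x_{ij}$ are close to multiples of $\pi$.

\begin{lemma}[Inverse theorem]\label{lem:inverse}
Let $Z$ be regular, $\|t\|_F\le R$, and $\sum_\alpha\sin^2x_\alpha\le n^{1.2}$. Then there is an antisymmetric $T$ such that $t'=t-ZT$ satisfies $\|t'\|_F\le nR$, and $|t'_j|\le Cn^{-0.04}$ for all but $Cn^{0.9}$ indices $j$.
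\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mask}(iii), $\sum_{i,j}\sin^2x_{ij}\le Cn^{1.2}$. Call $j$ \emph{good} if $\sum_i\sin^2x_{ij}\le n^{0.3}$. All but $Cn^{0.9}$ indices are good. Put $\ell=\lceil n^{0.15}\rceil$. The vectors $a\in\mathbb Z^n$ below are supported on good indices. We use \eqref{eq:dioph} with the weights $m_{ij}$ dropped, which only increases its left side.

\emph{Step 1: short relations among the $Z_j$ are inherited by the $t_j$.} Suppose that $\sum_j|a_j|\le3\ell$ and $|\sum_ja_jZ_j|\le3/R$. Put $v=\frac12\sum_ja_jt_j$. Then
\[
v\cdot Z_i=\sum_ja_jx_{ij}-\tfrac12\,t_i\cdot\sum_ja_jZ_j .
\]
The function $|\sin|$ is even and subadditive. By the triangle inequality in $\ell^2$,
\[
\Big(\sum_i\sin^2(v\cdot Z_i)\Big)^{1/2}\le3\ell n^{0.15}+\tfrac32\le Cn^{0.3}.
\]
Since $|v|\le R^2$, \eqref{eq:dioph} gives $|\sum_ja_jt_j|\le\eta:=Cn^{-0.19}$.

\emph{Step 2: short sums of the $Z_j$ are dense.} Let $\rho=1+\max_j|Z_j|$. We claim that every $z$ with $|z|\le2\rho$ is within $1/R$ of a sum $\sum_ja_jZ_j$ with $\sum_j|a_j|\le\ell$.

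Let $V$ be the sum of $\ell$ independent steps. Each step is $0$ with probability $1/2$, and otherwise is $\pm Z_j$ with a uniform sign and a uniform good index $j$. The characteristic function $\psi(v)$ of a step is one minus the average of $\sin^2(v\cdot Z_j/2)$ over good $j$, so $0\le\psi\le1$. With $\beta=1/(nR)$,
\[
\EE\,e^{-|V-z|^2/(2\beta^2)}=\Big(\frac{\beta^2}{2\pi}\Big)^{d/2}\int_{\RR^d}\psi(v)^\ell\cos(v\cdot z)\,e^{-\beta^2|v|^2/2}\,dv .
\]
For $|v|\le1/(2\rho)$ the integrand is nonnegative, and for $|v|\le c\ell^{-1/2}$ it is at least $c$. For $1/(2\rho)\le|v|\le R^2$, \eqref{eq:dioph} gives $\psi\le1-cn^{-0.01}$, even after the bad indices are removed. This range contributes at most $(2R^2)^d\exp(-cn^{0.14})$ in absolute value. The range $|v|>R^2$ is negligible because of the Gaussian factor. Hence the expectation is at least $c\beta^d\ell^{-d/2}\ge\exp(-Cn^{0.1})$. Some value of $V$ must then satisfy $|V-z|\le C\beta n^{0.05}\le1/R$.

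\emph{Step 3: $t_j$ is nearly a linear function of $Z_j$.} For each $|z|\le2\rho$, choose $a(z)$ as in Step 2, and put $F(z)=\sum_ja_j(z)t_j$. Then $|F|\le\ell R$. By Step 1,
\[
|F(z+z')-F(z)-F(z')|\le\eta\quad\text{if }|z|,|z'|,|z+z'|\le2\rho,\qquad |t_j-F(Z_j)|\le\eta\quad\text{for good }j.
\]
We use the doubling argument of Hyers \cite{hyers}. For a coordinate vector $e\in\RR^d$, put $f(u)=F(u\rho e)-uF(\rho e)$, so that $f(1)=0$. For $u\in[0,1]$ we have $2f(u)=f(u')+O(\eta)$, where $u'\in[0,1]$ is $2u$ or $2u-1$. Since $f$ is bounded, taking suprema gives $\sup_{[0,1]}|f|\le C\eta$. Also $f(-u)=-f(u)+O(\eta)$. Adding the $d$ coordinates, we obtain a matrix $T_0$ with $\|T_0\|_2\le C\ell R$ and
\[
|t_j-T_0^\top Z_j|\le C\eta\qquad\text{for all good }j .
\]

\emph{Step 4: $T_0$ is nearly antisymmetric.} Let $T_1=(T_0+T_0^\top)/2$. For good $i$ and $j$ we have $x_{ij}=Z_i\cdot T_1Z_j+O(\eta)$. So for good $j$,
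\[
\sum_i\sin^2(Z_i\cdot T_1Z_j)\le C(n^{0.3}+n\eta^2+n^{0.9})\le Cn^{0.9}.
\]
By \eqref{eq:dioph}, $|T_1Z_j|\le Cn^{-0.045}$. Now take $T=T_0-T_1$. For good $j$, $t'_j=T_1Z_j+O(\eta)$. Finally, $\|t'\|_F\le R+C\sqrt n\,\ell R\le nR$.
\end{proof}

\begin{proposition}\label{prop:ratio}
If $Z$ is drawn from the Gaussian model, then $p_Z(y(Z))/\gamma_Z(y(Z))\to1$ in probability.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reg} we may assume that $Z$ is regular. Put $\theta=\Sigma_Z^{-1}y(Z)$. For $t\in\RR^{n\times d}$, write
\[
z_\alpha=\langle\theta+\mathrm it,w_\alpha(Z)\rangle=u_\alpha+\mathrm ix_\alpha ,
\]
with the inner product extended bilinearly. The sum $\sum_\alpha b_\alpha w_\alpha(Z)$ has moment generating function $\prod_\alpha\cosh z_\alpha$ at $\theta+\mathrm it$. Fourier inversion along $\theta+\mathrm i\RR^{n\times d}$ gives
\begin{equation}\label{eq:fourier}
\frac{p_Z(y(Z))}{\gamma_Z(y(Z))}=\EE_t\Psi(t),\qquad \Psi(t)=\prod_\alpha\cosh(z_\alpha)\,e^{-z_\alpha^2/2},\qquad t\sim N(0,\Sigma_Z^{-1}).
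\end{equation}
For $|u|\le1/2$ we have
\begin{align}
|\cosh(u+\mathrm ix)|\,e^{-u^2/2}&\le e^{-\frac14\sin^2x}&&\text{for all }x,\label{eq:far}\\
|\cosh(u+\mathrm ix)|\,e^{-u^2/2}&\le e^{Cu^4-x^2/2}&&\text{for }|x|\le1.\label{eq:near}
\end{align}
The first bound follows from $|\cosh(u+\mathrm ix)|^2=\cosh^2u-\sin^2x$. For the second, write the same quantity as $\cos^2x+\sinh^2u$. The logarithm of the left side of \eqref{eq:near} is then at most $-x^2/2-x^4/12+C(u^2x^2+u^4)$, and $Cu^2x^2\le x^4/12+C'u^4$.

Call $t$ \emph{central} if $\max_\alpha|x_\alpha|\le1$.

\emph{Central frequencies.} Write $t=\Sigma_Z^{-1/2}g$, with $g$ an independent standard Gaussian, and put $\zeta=\theta+\mathrm it$. We compare $\zeta$ with
\[
\zeta^0=\Sigma_X^{-1}(BX+XK+h\Xi)+\mathrm i\,\Sigma_X^{-1/2}g,\qquad z^0_\alpha=\langle\zeta^0,w_\alpha(X)\rangle .
\]
The real and imaginary parts of $\zeta^0$ are independent $N(0,\Sigma_X^{-1})$ matrices. With high probability, $\|\zeta^0\|_F\le C$ and every row of $\zeta^0$ has norm at most $\log n/\sqrt n$.

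Lemma~\ref{lem:cov} gives $\|\Sigma_Z^{-1}-\Sigma_X^{-1}\|_2\le Cn^{-3/2}$ and $\|\Sigma_Z^{-1/2}-\Sigma_X^{-1/2}\|_2\le C/n$. Combine these bounds with \eqref{eq:y} and $\|B(Z-X)\|_F\le C\sqrt n$. We get $\|\zeta-\zeta^0\|_F\le Cn^{-1/2}$ with high probability. On these events,
\[
\max_\alpha(|z_\alpha|+|z_\alpha^0|)\le\frac{C\log n}{\sqrt n},\qquad
\sum_\alpha|z_\alpha-z^0_\alpha|^2\le Cn\|\zeta-\zeta^0\|_F^2+C\|\zeta^0\|_F^2\|Z-X\|_F^2\le C .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_\alpha|z_\alpha^4-(z_\alpha^0)^4|\le Cn^{-1/2}\log^3n ,
\]
and the same bound holds with $z_\alpha$ and $z^0_\alpha$ replaced by their real parts.

Let $v_{\alpha\beta}=\langle w_\alpha(X),\Sigma_X^{-1}w_\beta(X)\rangle$. Then $|v_{\alpha\beta}|\le C/n$. The matrix $(v_{\alpha\beta})$ has rank at most $nd$ and eigenvalues in $[0,1]$, so $\sum_{\alpha,\beta}v_{\alpha\beta}^2\le nd$. The $z_\alpha^0$ are complex Gaussians with $\EE z^0_\alpha z^0_\beta=0$ and $\EE z^0_\alpha\overline{z^0_\beta}=2v_{\alpha\beta}$. By Wick's formula,
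\[
\EE\Big|\sum_\alpha(z^0_\alpha)^4\Big|^2=24\sum_{\alpha,\beta}(2v_{\alpha\beta})^4\le\frac Cn,\qquad
\EE\sum_\alpha(\operatorname{Re}z^0_\alpha)^4=3\sum_\alpha v_{\alpha\alpha}^2\le C .
\]
Thus $\sum_\alpha z_\alpha^4\to0$ in probability, and $\sum_\alpha u_\alpha^4=O_\PP(1)$. With high probability $t$ is central, and
\[
\log\Psi=-\tfrac1{12}\sum_\alpha z_\alpha^4+O(n^{-1}\log^6n).
\]
So $\Psi\mathbf 1_{\rm central}\to1$ in probability, jointly in $(Z,t)$. By \eqref{eq:near}, $|\Psi|\mathbf 1_{\rm central}\le\exp(C\sum_\alpha u_\alpha^4)$, and this bound is tight and does not depend on $t$. Bounded convergence gives $\EE_t[\Psi\mathbf 1_{\rm central}]\to1$ in probability.

\emph{Non-central frequencies.} Fix a regular $Z$ with $\max_\alpha|u_\alpha|\le1/2$ and $\sum_\alpha u_\alpha^4\le\log n$. These conditions hold with high probability. Put
\[
f(t)=\prod_\alpha|\cosh z_\alpha|\,e^{-u_\alpha^2/2},\qquad \Gamma(t)=\tfrac12\|X^\top t-t^\top X\|_F^2,\qquad I_0=\int e^{-\langle t,\Sigma_Zt\rangle/2}\,dt .
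\]
Then $\langle t,\Sigma_Zt\rangle=\sum_\alpha x_\alpha^2+\Gamma(t)+h^2\|t\|_F^2$, and $I_0\ge e^{-Cn\log n}$. We must show that
\begin{equation}\label{eq:goal}
\int_{\text{non-central}}f(t)\,e^{-\Gamma(t)/2-h^2\|t\|_F^2/2}\,dt=o(I_0).
\end{equation}

Since $f\le1$, the region $\|t\|_F>R$ contributes at most $(C/h)^{nd}e^{-n^2/4}$. By \eqref{eq:far}, the region where $\|t\|_F\le R$ and $\sum_\alpha\sin^2x_\alpha>n^{1.2}$ contributes at most $(2R)^{nd}\exp(-n^{1.2}/4)$. Both are $o(I_0)$. Let $\cT$ be the remaining set of non-central $t$.

Let $\mathcal K=\{ZT:T^\top=-T\}$. The function $f$ and the property of being central are invariant under translation by $\mathcal K$. The integral of $e^{-\Gamma/2}$ over any coset of $\mathcal K$ is at most $C$, because $\langle T,X^\top ZT\rangle\ge cn\|T\|_F^2$ while $\|ZT\|_F\le C\sqrt n\|T\|_F$. Let $\cT'$ be the set of non-central $t$ such that $\|t\|_F\le2nR$, and $|t_j|\le n^{-0.03}$ for all but $n^{0.91}$ indices $j$. Adding an element of $\mathcal K$ of norm at most one moves each row by $O(n^{-1/2})$. By Lemma~\ref{lem:inverse}, each coset that meets $\cT$ therefore contains a unit ball of that coset lying in $\cT'$. Fubini's theorem gives
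\[
\int_\cT fe^{-\Gamma/2}\le C\int_{\cT'}f .
\]

Choose a constant $\delta_0$ such that $|x_{ij}|\le1$ whenever $|t_i|,|t_j|\le\delta_0$. Partition $\cT'$ according to the set $S=\{i:|t_i|>\delta_0\}$. Its size $k$ satisfies $1\le k\le n^{0.91}$. For $i\in S$, \eqref{eq:sin} and \eqref{eq:dioph} give
\[
\sum_{j\notin S}m_{ij}\sin^2x_{ij}\ge\tfrac12\sum_jm_{ij}\sin^2(t_i\cdot Z_j/2)-Cn^{0.94}\ge cn^{0.99}.
\]
Apply \eqref{eq:far} to the pairs that meet $S$, and \eqref{eq:near} to the others. This yields
\[
f(t)\le n^C\exp\big(-ckn^{0.99}-\tfrac12Q(\bar t)\big),
\]
where $\bar t$ consists of the rows of $t$ outside $S$, and $Q(\bar t)$ is the sum of $x_\alpha^2$ over pairs $\alpha$ disjoint from $S$.

We next integrate over $\bar t$. Identify quadratic forms with their matrices, and let $\bar\Gamma$ and $\bar\Sigma$ be the principal blocks of $\Gamma$ and $\Sigma_Z$ on these rows. The rows of $\bar t$ are bounded, so $n^{-2}\bar\Gamma(\bar t)+h^2\|\bar t\|_F^2\le C$. At the cost of a constant factor, we may therefore replace $Q$ by $Q+n^{-2}\bar\Gamma+h^2I$ and integrate over all $\bar t$. Three determinant bounds now apply.
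\begin{itemize}
\item Since $\bar\Gamma$ has rank at most $d^2/2$, $\ \det(Q+n^{-2}\bar\Gamma+h^2I)\ge n^{-d^2}\det(Q+\bar\Gamma+h^2I)$.
\item The difference $\bar\Sigma-(Q+\bar\Gamma+h^2I)$ comes from the pairs joining $S$ to its complement, so it lies between $0$ and $CkI$. As $\bar\Sigma\succeq cnI$, we get $\det(Q+\bar\Gamma+h^2I)\ge e^{-Ck}\det\bar\Sigma$.
\item By Fischer's inequality, $\det\bar\Sigma\ge(Cn)^{-dk}\det\Sigma_Z$.
\end{itemize}
Hence the integral over $\bar t$ is at most $n^{Ck}I_0$. The rows in $S$ range over a set of volume at most $(4nR)^{dk}$, and there are at most $n^k$ sets $S$ of size $k$. Altogether,
\[
\frac1{I_0}\int_{\cT'}f\le\sum_{k\ge1}\exp\big(Ckn^{0.1}-ckn^{0.99}\big)\to0 .
\]
This proves \eqref{eq:goal}, and the proposition follows from \eqref{eq:fourier}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:llt}]
By Proposition~\ref{prop:ratio}, there are sets of $q^G$-mass $1-o(1)$ on which $p_Z(y(Z))/\gamma_Z(y(Z))\to1$ uniformly. By Lemma~\ref{lem:kr}, the integral of $|q-q^G|$ over these sets tends to zero. So the solutions in the coin and Gaussian models are at total variation distance $o(1)$.

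Let $Z$ be the solution in the coin model. Apply Proposition~\ref{prop:gauss} and average over $(m,A^0)$ to obtain the second assertion of the theorem. By Lemma~\ref{lem:eq}, with high probability $Z$ is within $Ch\|\Xi\|_F/n\le h$ of the solution of $G=0$, which is a rotation of $\hX$. This is the first assertion.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:back} and Proposition~\ref{prop:nys}}

\begin{proof}[Proof of Theorem~\ref{thm:back}]
Apply Theorem~\ref{thm:llt} with $\sigma_n=(sn^{3/4})^{1/2}$, and put $a=c_1\sigma_nn^{-1/2}$. Take the matrix $\Xi$ of the present theorem to be independent of all variables constructed there. Choose an orthogonal $W$, measurably in $(\tX,Z)$, with $\|\tX W-Z\|_F=o_\PP(s)$.

We compare five laws in turn:
\[
\tX W+s\Xi,\qquad Z+s\Xi,\qquad Y+a\Xi'+s\Xi,\qquad Y+a\Xi',\qquad Z .
\]
The first two are at total variation distance at most $\EE\min(1,\|\tX W-Z\|_F/s)\to0$. The second and third are close by Theorem~\ref{thm:llt}, and so are the fourth and fifth. Given $Y$, the third and fourth are Gaussians with the same mean and with covariances $(a^2+s^2)I$ and $a^2I$. Their distance is at most $C\sqrt{nd}\,s^2/a^2\le Csn^{3/4}\to0$.

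By the rotation invariance of $\Xi$, the orbits of $\tX+s\Xi$ and $\tX W+s\Xi$ under the orthogonal group have the same law. We can therefore couple $\tX+s\Xi$ with a copy $Z'$ of $Z$ so that their orbits coincide with high probability. Finally, draw $A'$ from the conditional law of $A$ given $Z=Z'$. Then $A'$ has the law of $A$, and $\dist(Z',\hX(A'))\le h$ with high probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nys}]
Let $A_\perp=A-U_AS_AU_A^\top$, so that $\|A_\perp\|_2\le C\sqrt n$ with high probability. Write $\hU=U_AM+V$ with $U_A^\top V=0$. Projecting the residual off $U_A$ gives $\|A_\perp V-V\hS\|_2\le C\epsilon n$. Hence
\[
\|V\|_2\le\frac{C\epsilon n}{\lambda_{\min}(\hS)-C\sqrt n}.
\]
By \eqref{eq:stop} this is $o(1)$. Then $\hS=M^\top S_AM+V^\top A_\perp V\succeq cnI$, and the same inequality improves to $\|V\|_2\le C\epsilon$. Now
\[
\tX=\hX N+A_\perp V\hS^{-1/2},\qquad N=S_A^{1/2}M\hS^{-1/2}.
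\]
The last term has norm $O(\epsilon)$. Also $N^\top N=I+O(\epsilon^2n^{-1/2})$, so $N$ is within $O(\epsilon^2n^{-1/2})$ of an orthogonal matrix. Since $\|\hX\|_F\le C\sqrt n$, the result follows.
\end{proof}

\subsection{Proofs of the results in Sections~\ref{S:opt} and~\ref{S:ex}}

In this section $E=A-P$, the matrix $Z$ is the rotation of $\hX$ given by Lemma~\ref{lem:eq} with $K=0$ and $H=0$, and $\Pi$ is the projection onto the columns of $X$. We have $\|Z-X\|_F\le C$ with high probability, and $AZ=Z(Z^\top Z)$. Hence, in Frobenius norm,
\begin{equation}\label{eq:first}
(I-\Pi)Z=(I-\Pi)EZ(Z^\top Z)^{-1}=(I-\Pi)EX(X^\top X)^{-1}+O_\PP(n^{-1/2}).
\end{equation}
The first row of $EX$ has norm $O_\PP(\sqrt n)$, and $|\Pi e_1|\le Cn^{-1/2}$. It follows that $|Z_1-X_1|=O_\PP(n^{-1/2})$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Proposition~\ref{prop:nys} and Theorem~\ref{thm:back}.

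For (b), we may decrease $\epsilon$ and assume that $\epsilon\le n^{-0.6}$. Put $s_*=(\epsilon n^{-3/4})^{1/2}$, so that $n^{-3/4}\ll s_*\ll\epsilon$. We use one solver for those $n$ with $s\ge s_*$, and another for the remaining $n$.

\emph{Case $s\ge s_*$.} Take the exact solver $\hU=U_A$, and consider the rotation-invariant statistic $\Phi(Y)=\|(I-\Pi)Y\|_F^2$. The quantity $\|(I-\Pi)EX(X^\top X)^{-1}\|_F$ is $O_\PP(1)$, and it is a convex, $Cn^{-1/2}$-Lipschitz function of the independent entries of $A$. By Talagrand's inequality, an $L$-Lipschitz convex function of independent $[0,1]$-valued variables is within $u$ of its median except with probability $4e^{-u^2/(4L^2)}$; see \cite{blm}. Together with \eqref{eq:first}, this gives $\Phi(\hX)=\mu_n+O_\PP(n^{-1/2})$ for a deterministic $\mu_n$. On the other hand,
\[
\Phi(\hX+s\Xi)=\Phi(\hX)+(1+o_\PP(1))\,nds^2+O_\PP(s),
\]
and $ns^2\gg\max(n^{-1/2},s)$. The set $\{\Phi\ge\mu_n+nds^2/2\}$ detects the output.

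\emph{Case $s<s_*$.} Let $u=U_A^\top e_1$ and $v=A_\perp e_1/|A_\perp e_1|$. Since $Z_1$ is close to $X_1$, we have $|u|\asymp n^{-1/2}$ with high probability. Also
\[
A_\perp e_1=Ee_1+XX_1-ZZ_1 ,
\]
where $|Ee_1|\asymp\sqrt n$ and $|XX_1-ZZ_1|=O_\PP(1)$. So $|A_\perp e_1|\asymp\sqrt n$ with high probability.

For $|r|\le c\epsilon$, let $\hU$ be an orthonormal basis for the range of $V_r=U_A+r\,vu^\top/|u|$. If $c$ is small, \eqref{eq:stop} holds. The product $\tX\tX^\top=AV_r(V_r^\top AV_r)^{-1}V_r^\top A$ does not depend on the choice of basis. The first row of $AV_r$ is $S_Au+r|A_\perp e_1|\,u/|u|$, and $V_r^\top AV_r=S_A+O(r^2\sqrt n)$. Therefore
\[
|\tX_1|^2=|\hX_1|^2+2r\,|A_\perp e_1|\,|u|+O(r^2).
\]
As $r$ varies, this continuous function covers an interval of length at least $c'\epsilon$, for a constant $c'>0$. The solver chooses $r$ so that $|\tX_1|^2\in c'\epsilon\mathbb Z$. Since $s=o(\epsilon)$, the number $|X^{\rm out}_1|^2/(c'\epsilon)$ is within $o_\PP(1)$ of an integer.

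For the exact embedding, apply Theorem~\ref{thm:llt} with $\sigma_n=1/\log n$, and put $a=c_1\sigma_nn^{-1/2}$. Up to an error $O(h)$ and an $o(1)$ change in total variation, $|\hX_1|^2$ is distributed as
\[
|Y_1|^2+2a\,Y_1\cdot\Xi'_1+O_\PP(a^2),
\]
where $|Y_1|\asymp1$ with high probability. We have $a^2\ll\epsilon\ll a$. Hence $|\hX_1|^2/(c'\epsilon)$ is asymptotically uniform modulo one. The output is detected by the event that this ratio lies within $\delta_n$ of an integer, with $\delta_n\to0$ slowly enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Couple $X^{\rm out}$ with $A'$ as in Theorem~\ref{thm:main}(a), and let $W$ attain $\dist(X^{\rm out},\hX(A'))$. The matrix $WO$ is uniformly distributed and independent of $A'$, so $\hX(A')WO$ has the law of $\hX O$. With high probability it is within $h$ of $X^{\rm out}O=\tX O+s\Xi O$. Given $(\tX,O)$, each entry of the latter is Gaussian with standard deviation $s$. The probability that some entry lies within $h$ of a rounding boundary is therefore at most $Cnh(2^b+1/s)\to0$. So the two rounded matrices agree with high probability.
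\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
The tangent of the largest angle between the ranges of $A^3\Xi'$ and $U_A$ is at most
\[
\|A_\perp\|_2^3\,\|S_A^{-1}\|_2^3\,\|\Xi'\|_2\,\|(U_A^\top\Xi')^{-1}\|_2=O_\PP(n^{-1}).
\]
So this procedure is an $\epsilon$-solver with $\epsilon=n^{-1}\log n$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:er}]
For $Y\in\RR^n$ with mean entry $\bar Y$, put $\kappa(Y)=|Y|^2/\bar Y$ and
\[
\Phi(Y)=\frac1n\sum_i\cos\big(2\pi\kappa(Y)Y_i\big).
\]
This statistic is invariant under $Y\mapsto-Y$. Let $p=0.9$. The eigenvalue equation $|Z|^2Z=AZ$ gives
\[
\kappa(Z)Z=A\mathbf 1+\xi,\qquad \xi=E(Z-\bar Z\mathbf 1)/\bar Z ,
\]
and $A\mathbf 1$ is a vector of integers. By \eqref{eq:first}, $|Z-\bar Z\mathbf 1|^2\to1-p$ in probability. Also $\bar Z^2\to p$, and $\|E\|_2^2\le(4+o_\PP(1))\,np(1-p)$ by \cite{fk}. Hence $|\xi|^2/n\le4(1-p)^2+o_\PP(1)$, and
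\[
\Phi(Z)\ge1-2\pi^2|\xi|^2/n\ge0.2
\]
with high probability. A perturbation of size $h$ changes $\Phi$ by $o(1)$.

Now let $Y=Z+s\Xi$. We have $\kappa(Y)-\kappa(Z)=O_\PP(s\sqrt n+ns^2)=o_\PP(1)$, so we may replace $\kappa(Y)$ by $\kappa(Z)$ in $\Phi(Y)$. Given $Z$, the terms of the sum are then independent and bounded. Their means tend to zero uniformly, because $|\kappa(Z)|s\asymp ns\to\infty$. Thus $\Phi(Y)\to0$ in probability, and the set $\{\Phi\le0.1\}$ detects $Y$.
\end{proof}

\end{document}
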